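# Local Differentially Private Estimation of Monotone Frequencies based on Learned Trees: Tight Bounds for Every Number of Phases

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned sketches estimate frequencies under local differential privacy (LDP) in two phases. The server trains a frequency model from some clients, and the other clients encode their items with its help. In this paper, we determine how far this idea can be taken when the items are i.i.d. and their frequencies are non-increasing in the key and at most $P$. Suppose that the privacy budget $\epsilon$ is bounded, the domain has at least $4/P$ items, and $P\le\alpha\le 2^{-10}$. We prove that, with $R$ phases, an expected sum squared error of $\alpha P$ takes
$$\Theta\!\left(\frac{\lg^{(R)}(1/\alpha)}{\epsilon^2\alpha^2}\right)$$
clients. Here $\lg^{(R)}$ is the $R$-fold iterated logarithm, floored at 1, and the constants do not depend on $R$. Thus two phases beat one but are not optimal, and $\log^*(1/\alpha)-O(1)$ phases are necessary and sufficient for the optimal order. The upper bound uses one bit per client. The lower bound holds for every model and sketch, even if each client reports in every phase.

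## 1. Introduction

Frequency estimation under LDP is hardest for the low-frequent items. With $n$ clients, the usual frequency oracles add noise of order $1/(\epsilon\sqrt n)$ to every relative frequency, and most items of a large domain lie below this level.

Zhang, Lin and Yin [1] proposed a two-phase method, LDPLCM. In phase 1, the server builds a hashed sketch and fits regression trees that map a key to its frequency. In phase 2, the clients whose predicted frequency reaches a boundary $P$ send a dummy value, and a sketch serves the low-frequent items. This removes the worst hash collisions, but the privacy noise of each low-frequent item remains.

A regression model is useful when the key carries information about the frequency. We study the basic case in which the frequency is non-increasing in the key, as it is for a Zipf law on $1,2,3,\dots$, or after a predictor has ranked the items correctly. We ask for the least sum squared error (SSE) on the low-frequent items that any protocol with two phases, or with $R$ phases, can reach.

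This question poses two challenges. On the one hand, a good model pools neighboring items, and the right pool size varies over the domain. A phase that tries many sizes must divide its clients among them. On the other hand, a lower bound must cover every way in which later phases can use what earlier phases learned.

For the first challenge, we grow a regression tree over several phases. A phase that examines $J$ levels of the tree leaves only about $\log J$ levels for the next phase. For the second challenge, we construct a random staircase whose steps are themselves random staircases. Each generation of steps hides its width from one phase.

Our results concern $d$ low-frequent items with frequencies $P\ge p_1\ge\dots\ge p_d$, held by i.i.d. clients. As in the variance analysis of [1], the set of high-frequent items is given. The zero estimate has SSE at most $P$, and we ask for expected SSE $\alpha P$. For bounded $\epsilon$, $P^2\le\alpha\le2^{-10}$ and $d\ge4/P$, put
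$$\Gamma=\min\{1/\alpha,\ \alpha/P^2\}.$$
Under these assumptions, our contributions are the following.

- We present LDPLT, an $R$-phase protocol based on learned trees. It uses $O(\epsilon^{-2}\alpha^{-2}\lg^{(R)}\Gamma)$ clients, whatever the domain size (Theorem 2).
- We prove a matching lower bound for every $R$ (Theorem 3). The case $R=2$ limits every improvement of LDPLCM that keeps two phases.
- We prove that a model trained from a randomly hashed sketch, as in phase 1 of LDPLCM, needs $\Omega(\epsilon^{-2}\alpha^{-3/2}/P)$ clients (Theorem 4).
- We deduce tight bounds for $\alpha<P^2$, where extra phases do not help, and for bounded non-increasing densities (Corollaries 1 and 2).

Section 2 reviews related works, and Section 3 gives preliminaries. Section 4 presents and analyzes LDPLT. Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Related Works

Apple-CMS, Apple-HCMS [2], OLH [3] and FLH [4] hash an item and perturb the hash value. Pan [5] studies the exact optimal error for unstructured frequencies. Learned sketches without privacy are studied in [6, 7]. LDPLCM [1] brings them to LDP, but gives no lower bound.

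Ordered domains are usually handled by hierarchies. Cormode et al. [8] divide the clients among the levels of a fixed tree, and AHEAD [9] grows a tree level by level for range queries. Afzali et al. [10] use a hierarchical randomizer for agnostic learning of univariate densities.

Duchi et al. [11] find LDP rates for smooth densities. The closest statistical work is by Butucea et al. [12], who determine rates over Besov classes up to logarithmic factors, using one phase. Bounded monotone densities have Besov indices $s=p=1$, which for squared error lie on the elbow between their dense and sparse zones. Their results do not give the sharp rate for this class or its dependence on the phases. Liu et al. [13] obtain sharp logarithmic factors for weaker losses, where many resolutions also share one budget. In their problems interaction does not help. We know of no earlier sharp squared-error bound for monotone frequencies under LDP, even for one phase.

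Interaction is known to help in other problems. Joseph et al. [14] separate successive numbers of rounds using problems from communication complexity. Adaptive and non-adaptive protocols are separated for quantiles [15] and structured means [16]. Iterated logarithms also arise in finding the best coins with few rounds [17].

Our proofs borrow several ideas. The one-bit sketch follows Bassily and Smith [18]. Geometric blocks for decreasing densities are due to Birgé [19]. Non-private estimation by threshold-grown trees appears in [20, 21], and balanced trees come from mesh generation [22]. The lower bound is a round elimination in the spirit of [23]. It uses Assouad's reduction and Bessel's inequality, as other LDP lower bounds do [11, 24]. What we add is the multi-phase refinement and the nested staircase that matches it.

## 3. Preliminaries

Throughout, $0<\epsilon\le\epsilon_0$ for an arbitrary fixed $\epsilon_0$. Implicit constants depend only on $\epsilon_0$.

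Let $\lg v=\max\{1,\log_2v\}$, and let $\lg^{(R)}$ be its $R$-fold iterate. The least $R\ge 1$ with $\lg^{(R)}v=1$ is $\log^*v$. The function $\lg$ is non-decreasing and 1-Lipschitz, and $\lg(2^sv)\le\lg v+s$. Hence
$$\lg^{(R)}(2^sv)\le\lg^{(R)}v+s\qquad(s\ge0).\tag{1}$$

### 3.1 Local Differential Privacy

Each client $u\in[n]$ holds an item $x_u$. Public randomness is allowed and is part of the transcript.

**Definition 1.** In phase $i=1,\dots,R$ of an *$R$-phase protocol*, the clients independently send messages $y_{u,i}\sim q_{u,i}(\cdot\mid x_u,T_{i-1})$, where $T_{i-1}$ is the transcript of the earlier phases. Put
$$\lambda_{u,i}(x)=\prod_{j\le i}q_{u,j}(y_{u,j}\mid x,T_{j-1}).$$
The protocol satisfies *$\epsilon$-LDP* if $\lambda_{u,i}(x)\le e^\epsilon\lambda_{u,i}(x')$ for all $u,i,x,x'$ and all possible transcripts.

This says that the whole transcript is $\epsilon$-differentially private in each client's item. A client that is not asked sends a constant. Private memory is covered by taking $q_{u,i}$ to be the conditional law of the message given the item and the transcript. We take the message sets to be countable.

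### 3.2 Monotone Frequencies

The low-frequent items are $1,\dots,d$, and all high-frequent items are merged into one symbol $\bot$. The items of the clients are i.i.d. from a distribution $p$, and $p(S)=\sum_{x\in S}p_x$.

**Definition 2.** For $0<P\le1$, let $\mathcal M(P)$ be the set of distributions on $[d]\cup\{\bot\}$ with $P\ge p_1\ge\dots\ge p_d$. A protocol with output $\hat p$ is *$\alpha$-accurate* if
$$\mathbb E\sum_{x=1}^d(\hat p_x-p_x)^2\le\alpha P\quad\text{for every }p\in\mathcal M(P).$$

A *cell* is an interval $\{k2^j+1,\dots,(k+1)2^j\}$ with $k\in\mathbb Z$ and $j\ge0$. Any two cells are nested or disjoint. The *neighbors* of a cell are the two adjacent cells of the same length.

### 3.3 Sketches

A *row* of our sketch has one counter for each member of a family $\mathcal F$ of disjoint sets, and it is served by $s$ clients. Client $u$ has public independent uniform signs $\xi_u(S)$, $S\in\mathcal F$.

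Update: if $x_u\in S\in\mathcal F$, the client sends $y_u=\xi_u(S)$ with probability $e^\epsilon/(e^\epsilon+1)$, and $y_u=-\xi_u(S)$ otherwise. If $x_u$ lies in no member of $\mathcal F$, it sends a uniform sign as a dummy.

Estimate: $\hat p(S)=\frac\gamma s\sum_u\xi_u(S)y_u$, where $\gamma=\frac{e^\epsilon+1}{e^\epsilon-1}=\Theta(1/\epsilon)$.

The sign $\xi_u(S)y_u$ has mean $1/\gamma$ if $x_u\in S$, and mean 0 otherwise. Therefore
$$\mathbb E\,\hat p(S)=p(S),\qquad\operatorname{Var}\hat p(S)\le\gamma^2/s.\tag{2}$$

## 4. LDP Learned Trees (LDPLT) for Frequency Estimation

### 4.1 The Framework of LDPLT

LDPLT cuts the domain into blocks and treats them in parallel, with separate clients. Let $\tilde P$ be the power of two in $[P,2P)$. Block 0 consists of the first $L_0=1/\tilde P$ items, and block $k\ge1$ of the next $L_k=2^{k-1}/\tilde P$ items. Items beyond $d$ have frequency zero. Since $p_x\le\min\{P,1/x\}$, all frequencies in block $k$ are at most $1/L_k$.

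Block $k$ receives the accuracy parameter $\beta_k=2^{k/2-16}\alpha$. If $\beta_k>1$, we estimate the block by zero. Otherwise we run Algorithm 1 on it.

We now fix one block, relabel it as $[L]$, and write $H=1/L$. A partition of $[L]$ into cells is *balanced* if the lengths of adjacent cells differ by a factor of at most 2. Each phase receives a balanced partition, a depth $J$ and a noise level $\sigma$. It returns a finer balanced partition and a frequency model $g$.

**Algorithm 1: LDPLT on one block.** Input: $L$, $\beta\le1$, $R$.

1. Put $\Gamma_\beta=\min\{1/\beta,\beta L^2\}$ and $a_i=\lg^{(i)}\Gamma_\beta$.
2. Let $r$ be the least $i\ge1$ such that $i=R$ or $a_i\le32$.
3. Put $J_i=\lceil a_i\rceil+1$. Put $\sigma_i=a_i\beta$ for $i<r$, and $\sigma_r=\beta$.
4. Let $\ell\ge1$ be the least power of two with $\ell\ge\sqrt{\sigma_1}L$. Let $\Pi_0$ consist of the cells of length $\ell$.
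5. For $i=1,\dots,r$, compute $(\Pi_i,g_i)\leftarrow\text{LDPLTserver}(\Pi_{i-1},J_i,\sigma_i)$ with fresh clients.
6. Return $g_r$.

Note that $\sigma_1\le\beta\lg(1/\beta)\le1$, so $\ell\le L$. The early phases are deep and noisy, while the last phase is shallow and precise.

### 4.2 Client-side algorithm of LDPLT

For a balanced partition $\Pi$, let $\Pi^{(j)}$ be obtained by halving all non-singleton cells $j$ times. It is again balanced. For a cell $I$ with $|I|\ge2$, let $I^-$ and $I^+$ be the cells of length $|I|/2$ immediately to its left and right.

In a balanced partition, $I^-$ lies either outside the block or inside the cell that precedes $I$. The sets $I^-$ are therefore disjoint, and so are the sets $I^+$. This is the reason for keeping the partition balanced.

**Algorithm 2: LDPLTclient.** Input: an item, $\Pi$, and a publicly assigned depth $j$ and row type.

1. According to the row type, let $\mathcal F$ be $\Pi^{(j)}$, $\{I^-:I\in\Pi^{(j)},|I|\ge2\}$ or $\{I^+:I\in\Pi^{(j)},|I|\ge2\}$. Omit sets outside the block.
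2. Send the bit of Section 3.3 for $\mathcal F$.

**Example 1.** Let $\Pi=\{\{1,2,3,4\},\{5,6\},\{7\},\{8\}\}$. The third row at depth 0 has $\mathcal F=\{\{5,6\},\{7\}\}$. A client holding 6 perturbs its sign for $\{5,6\}$. A client holding 2 or $\bot$ sends a dummy.

**Theorem 1.** *LDPLT satisfies $\epsilon$-LDP.*

*Proof.* Each client sends one bit in one phase. For every item and every earlier transcript, each value of this bit has probability between $1/(e^\epsilon+1)$ and $e^\epsilon/(e^\epsilon+1)$. ∎

### 4.3 Server-side algorithm of LDPLT

Extend the frequencies of the block by the known constants $p_x=H$ for $x\le0$ and $p_x=0$ for $x>L$. For a cell $I\subseteq[L]$, define
$$\Delta(I)=2\big(p(I^-)-p(I^+)\big)\ \text{ if }|I|\ge2,\qquad\Delta(I)=0\ \text{ if }|I|=1.$$
Then $0\le\Delta(I)\le|I|H\le1$. The server splits a cell when $\Delta$ appears large.

**Algorithm 3: LDPLTserver.** Input: $\Pi$, $J$, $\sigma$.

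1. For each depth $j=0,\dots,J$ and each of the three row types, collect a row from $s=\lceil8\gamma^2/\sigma^2\rceil$ separate clients. All rows are collected at once.
2. Visit the cells of $\Pi$ at depth 0.
3. When a cell $I$ with $|I|\ge2$ is visited at depth $j<J$, compute $\hat\Delta(I)=2(\hat p(I^-)-\hat p(I^+))$ from the second and third rows of depth $j$. Use the known values outside the block. If $\hat\Delta(I)>5\sigma$, split $I$ and visit its halves at depth $j+1$.
4. Let $\Lambda$ be the partition into visited cells that were not split. For $x\in I\in\Lambda$, put $g(x)=\hat p(I)/|I|$, using the first row of the depth at which $I$ was visited.
5. Return the balanced refinement $\Pi'$ of $\Lambda$ given by Lemma 2, and $g$.

By (2), $\hat\Delta(I)$ and $\hat p(I)$ are unbiased and have variance at most $\sigma^2$.

For the analysis, let $\nu_x=p_x-p_{x+1}\ge0$ and $\nu(I)=\sum_{x\in I}\nu_x$, so that $\nu(\mathbb Z)=H$. Let $\bar p(I)=p(I)/|I|$. For a partition $\Pi$, let $\Pi(x)$ be the cell containing $x$, and put $W(\Pi)=\sum_{I\in\Pi}1/|I|$.

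Lemma 1 shows that $\Delta$ controls the bias, and that few short cells have a large $\Delta$.

**Lemma 1.** *For cells $I\subseteq[L]$ and $\sigma>0$:*

(a) $\sum_{x\in I}(p_x-\bar p(I))^2\le\Delta(I)\nu(I)$.

(b) *If $I'$ is a half of $I$, then* $\Delta(I')\le\Delta(I)/2$.

(c) $\sum_{I:\Delta(I)\ge\sigma}1/|I|\le18H/\sigma$.

*Proof.* The cases with singletons are trivial. Otherwise $\Delta(I)=|I|(\bar p(I^-)-\bar p(I^+))$.

(a) The range of $p$ on $I$ is at most $\Delta(I)/|I|$ and at most $\nu(I)$. Each of the $|I|$ terms is at most the product of these bounds.

(b) The cell $I'^-$ is either the right half of $I^-$ or a subset of $I$. By monotonicity, $\bar p(I'^-)\le\bar p(I^-)$. In the same way $\bar p(I'^+)\ge\bar p(I^+)$. Finally, $|I'|=|I|/2$.

(c) Let $\mathcal K$ be the family of cells $K\subset\mathbb Z$ with $|K|\le L$ and $|K|\nu(K)\ge\sigma/3$. We have $\Delta(I)\le|I|\,\nu(I^-\cup I\cup I^+)$. So if $\Delta(I)\ge\sigma$, then $I$ or one of its neighbors is in $\mathcal K$. The sum in (c) is thus at most $3\sum_{K\in\mathcal K}1/|K|$.

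Every member of $\mathcal K$ contains a minimal member $K_0$. The cells containing $K_0$ contribute at most $2/|K_0|\le6\nu(K_0)/\sigma$. The minimal members are disjoint, so $\sum_{K\in\mathcal K}1/|K|\le6H/\sigma$. ∎

Lemma 2 bounds the cost of balancing.

**Lemma 2.** *Every partition $\Lambda$ of $[L]$ into cells has a balanced refinement $\Pi'$ with $W(\Lambda)\le W(\Pi')\le12W(\Lambda)$.*

*Proof.* Assume $\Lambda\ne\{[L]\}$. Call a cell of the block *inner* if it strictly contains a cell of $\Lambda$. Let $\mathcal S$ consist of the inner cells and their neighbors in the block. The parents of neighbors are equal or are neighbors, so $\mathcal S$ is closed under taking parents within the block. Let $\Pi'$ consist of the maximal cells of the block that are not in $\mathcal S$. It refines $\Lambda$, and refining does not decrease $W$.

Suppose that $I,I'\in\Pi'$ are adjacent and $|I'|\le|I|/4$. The parent of $I'$ is in $\mathcal S$, is adjacent to $I$, and has length at most $|I|/2$. This parent or one of its neighbors is inner, and that inner cell lies in $I$ or in a neighbor of $I$. Hence $I\in\mathcal S$, a contradiction. So $\Pi'$ is balanced.

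Every cell of $\Pi'$ is a half of a cell of $\mathcal S$. The strict ancestors $K$ of a cell $I$ satisfy $\sum1/|K|\le1/|I|$. Thus
$$W(\Pi')\le4\sum_{K\in\mathcal S}\frac1{|K|}\le12\sum_{K\text{ inner}}\frac1{|K|}\le12W(\Lambda).\qquad∎$$

Lemma 3 describes one phase. Its proof uses only variances, so no logarithm is lost to a union bound.

**Lemma 3.** *For a fixed balanced $\Pi$, Algorithm 3 satisfies:*

(a) $\mathbb E\,\Delta(\Lambda(x))\le11\sigma+\Delta(\Pi^{(J)}(x))$ *for all* $x\in[L]$.

(b) $\mathbb E\,W(\Pi')\le16W(\Pi)+1152H/\sigma$.

(c) $\mathbb E\sum_{x\in[L]}(g(x)-p_x)^2\le H\max_x\mathbb E\,\Delta(\Lambda(x))+\sigma^2\,\mathbb E\,W(\Pi')$.

*Proof.* (a) Put $I_j=\Pi^{(j)}(x)$. Either $\Lambda(x)=I_J$, or $\Lambda(x)=I_j$ for some $j$ with $\hat\Delta(I_j)\le5\sigma$. The cells with $\Delta(I_j)\le10\sigma$ contribute at most $10\sigma$ in total.

If $\Delta(I_j)>10\sigma$, Chebyshev's inequality gives $\Pr[\hat\Delta(I_j)\le5\sigma]\le4\sigma^2/\Delta(I_j)^2$. These cells contribute at most $\sum_j4\sigma^2/\Delta(I_j)$. By Lemma 1(b), this sum is at most $2\cdot4\sigma^2/(10\sigma)\le\sigma$.

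(b) Let $U=\sum_{I\text{ visited}}1/|I|$. Then $U=W(\Pi)+4\sum_{I\text{ split}}1/|I|$. Whether $I$ is visited depends only on rows of smaller depth. So a visited cell with $\Delta(I)<\sigma$ is split with probability at most $1/16$. With Lemma 1(c),
$$\mathbb EU\le W(\Pi)+72H/\sigma+\tfrac14\mathbb EU.$$
Hence $\mathbb EU\le\frac43W(\Pi)+96H/\sigma$. Lemma 2 gives $W(\Pi')\le12U$.

(c) The error on $I\in\Lambda$ equals
$$\sum_{x\in I}(p_x-\bar p(I))^2+\frac{(\hat p(I)-p(I))^2}{|I|}.$$
By Lemma 1(a), the first terms add up to at most $\sum_{x\in[L]}\nu_x\Delta(\Lambda(x))$. The rows that give $\hat p(I)$ are independent of $\Lambda$. So the second terms have total expectation at most $\sigma^2\mathbb EW(\Lambda)\le\sigma^2\mathbb EW(\Pi')$. ∎

Theorem 2 chains the phases and sums over the blocks.

**Theorem 2.** *For all $R\ge1$, $d\ge1$ and $\alpha,P\in(0,1]$, LDPLT is $\alpha$-accurate. It uses at most $R$ phases and $O(\epsilon^{-2}\alpha^{-2}\lg^{(R)}\Gamma)$ clients, where $\Gamma=\min\{1/\alpha,\alpha/P^2\}$.*

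*Proof.* We first analyze one block. For $i<r$ we have $a_i>32$, and so $2^{a_i}\ge32a_i$. It follows that
$$\sigma_{i-1}\ge32\sigma_i\quad\text{and}\quad2^{J_i}\ge2a_{i-1}\qquad(2\le i\le r).\tag{3}$$

(1) *Bias.* We claim that $\Delta(\Pi_0^{(J_1)}(x))\le\beta$. If $\Gamma_\beta=1/\beta$, Lemma 1(b) bounds this quantity by $2^{-J_1}\le\beta$. If $\Gamma_\beta=\beta L^2$, then $2^{a_1}\ge\max\{a_1,\Gamma_\beta\}$ gives
$$2^{J_1}\ge2\sqrt{a_1\Gamma_\beta}\ge2\sqrt{\sigma_1}L.$$
Hence $2^{J_1}\ge\ell$, and all cells of $\Pi_0^{(J_1)}$ are singletons. This proves the claim.

Let $\Lambda_i$ be the partition $\Lambda$ of phase $i$, and put $z_i=\max_x\mathbb E\Delta(\Lambda_i(x))$. By Lemma 3(a), $z_1\le22\sigma_1$. By Lemma 1(b), (3) and induction,
$$z_i\le11\sigma_i+2^{-J_i}z_{i-1}\le11\sigma_i+11\beta\le22\sigma_i.$$

(2) *Noise.* Put $w_i=\mathbb EW(\Pi_i)$. We have $w_0=L/\ell^2\le H/\sigma_1$, so $w_1\le2304H/\sigma_1$ by Lemma 3(b). By (3) and induction,
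$$w_i\le\frac{16\cdot2304H}{32\sigma_i}+\frac{1152H}{\sigma_i}=\frac{2304H}{\sigma_i}.$$
Since $\sigma_r=\beta$, Lemma 3(c) bounds the expected SSE of the block by $2326\beta/L$.

(3) *Clients.* Phase $i$ uses $O(\gamma^2a_i/\sigma_i^2)$ clients. The total is
$$O\Big(\gamma^2\beta^{-2}\Big(a_r+\sum_{i<r}1/a_i\Big)\Big)=O(\gamma^2\beta^{-2}\lg^{(R)}\Gamma_\beta),$$
because the $a_i$ with $i<r$ decrease geometrically, and either $r=R$ or $a_r\le32$.

(4) *All blocks.* A block estimated by zero has SSE at most $1/L_k\le\beta_k/L_k$. Since $1/L_k\le2^{2-k}P$, the total expected SSE is at most
$$2326\cdot2^{-14}\alpha P\sum_{k\ge0}2^{-k/2}\le\alpha P.$$
Since $L_k\le2^k/P$, block $k$ has $\Gamma_{\beta_k}\le2^{3k+16}\Gamma$. By (1), the number of clients is
$$O\Big(\gamma^2\alpha^{-2}\sum_{k\ge0}2^{-k}\big(\lg^{(R)}\Gamma+3k+16\big)\Big)=O(\epsilon^{-2}\alpha^{-2}\lg^{(R)}\Gamma).\qquad∎$$

## 5. Lower Bound Results

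### 5.1 Settings

**Parameters.** Assume $P^2\le\alpha\le2^{-10}$ and $d\ge4/P$. Let $h^*$ be the power of two in $(P/2,P]$, and put $L^*=2/h^*\le d$. Let $A\in[128\alpha,512\alpha)$ have the form $2\cdot4^{-j}$. Then
$$\Gamma':=\min\{2/A,\ 2A/P^2\}\ge\max\{4,\Gamma/256\}.$$
The construction depends on $r\ge1$ and on even integers $B_0>B_1>\dots>B_r=0$ with $2^{B_0}\le\Gamma'$. Put $b_i=B_{i-1}-B_i$ and $A_i=2^{B_i}A$.

**Boxes.** A *box* consists of a cell $I$, a floor $v\ge0$ and a height $h$. Its *area* is $|I|h$. A *filling* of the box is a non-increasing sequence on $I$ with values in $[v,v+h]$ and mean $v+h/2$. The boxes of generation $i$ will have area $A_i$ and length at least $2^{B_i}$.

**The random instance.** All choices below are independent, given the boxes in which they are made.

(1) *Generation 0.* Cut $[L^*]$ into $m=\sqrt{2/A_0}$ equal cells. Here $m\ge1$ is a power of two. The $k$-th cell gets floor $h^*(1-k/m)$ and height $h^*/m$. Its area is $A_0$, and its length is $\sqrt{2A_0}/h^*\ge2^{B_0}$.

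(2) *Generation $i$, for $1\le i\le r$.* In each box $(I,v,h)$ of generation $i-1$, draw $t$ uniformly from $\{1,\dots,b_i/2\}$, and put $\ell_t=|I|2^{t-b_i}\ge2^{B_i+1}$.

- Draw a uniform cell $C$ of length $2^{t-1}\ell_t\le|I|/2$ in the left half of $I$. Let $C'$ be its mirror image in the right half.
- Cut $C\cup C'$ into $2^t$ cells of length $\ell_t$. The $k$-th from the left becomes a *child* box, with floor $v+h-kh2^{-t}$ and height $h2^{-t}$. Its area is $A_i$.
- On the rest of $I$, set $p_x=v+h$ to the left of $C$, $p_x=v+h/2$ between $C$ and $C'$, and $p_x=v$ to the right of $C'$.

(3) *Hidden bits.* Each box $(I,v,h)$ of generation $r$ draws a fair bit. If it is 0, then $p=v+h/2$ on $I$. If it is 1, then $p=v+h$ on the left half and $p=v$ on the right half. These two fillings have squared distance $Ah/4$.

By backward induction, $p$ is a filling of every box. Monotonicity is immediate. For the mean, replace each child by its mean and note that values at mirror positions then add up to $2v+h$. Thus $p$ has total mass $L^*h^*/2=1$, and $p\in\mathcal M(P)$. The instance has no high-frequent items.

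**Tags.** Choose a uniform box $I_0$ of generation 0, and let $I_i$ be a uniform child of $I_{i-1}$. Given the instance, a box of generation $r$ and height $h$ equals $I_r$ with probability $h/h^*$.

Let $G_i$ consist of $I_0,\dots,I_i$ and the random choices of all boxes other than $I_i$ and its descendants. Then $G_i$ determines $G_{i-1}$. Let $p^{(i)}$ be $p$ with its values on $I_i$ replaced by their mean. All fillings of a box have the same mean, so $p^{(i)}$ is a function of $G_i$.

### 5.2 The impact of the number of phases

Let $\mathbb P$ be the joint law of the instance, the tags and the transcript of a protocol. Lemma 4 reduces the SSE to the tagged bit.

**Lemma 4.** *Let $\mathbb Q$ be another joint law with the same marginal on the instance and the tags. Suppose that, under $\mathbb Q$, the transcript is conditionally independent of the bit of $I_r$ given $G_r$. If $\mathrm{KL}(\mathbb Q\|\mathbb P)\le1/8$, the protocol is not $\alpha$-accurate.*

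*Proof.* In every box of generation $r$, guess the bit whose filling is closer to $\hat p$. A wrong guess implies a squared error of at least $Ah/16$ on that box. The expected SSE is therefore at least $\frac{Ah^*}{16}\,\mathbb P[\text{the guess for }I_r\text{ is wrong}]$.

This guess is a function of $G_r$ and the transcript, in which we include the randomness of the server. Under $\mathbb Q$ it is wrong with probability $1/2$. By Pinsker's inequality, under $\mathbb P$ it is wrong with probability at least $1/4$. The expected SSE is thus at least $Ah^*/64>\alpha P$. ∎

Lemma 5 shows that a query which does not know the length and position of $I_i$ says little about its filling.

**Lemma 5.** *For $1\le i\le r$ and every fixed vector $\psi$,*
$$\mathbb E\big[\langle p-p^{(i)},\psi\rangle^2\mid G_{i-1}\big]\le\rho_i\|\psi\|_\infty^2,\qquad\rho_i=\frac{A_i^2(B_i+1)}{2b_i}.$$

*Proof.* Write $I=I_{i-1}$ and $\eta=p-p^{(i)}$, and let $t$ be the value drawn in $I$. For a cell $K$ with $|K|\ge2$, let $e_K$ be the Haar vector equal to $\pm|K|^{-1/2}$ on the two halves of $K$. These vectors are orthonormal.

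The vector $\eta$ is supported on $I_i$ and has sum zero. Its entries are at most half the height of $I_i$ in absolute value, so $\|\eta\|_2^2\le A_i^2/(4\ell_t)$. All descendants of $I_i$ have length at least $\ell_t2^{-B_i}$, so $\eta$ is constant on cells of half that length. Hence $\eta$ lies in the span of the $e_K$ with
$$K\subseteq I_i,\qquad\ell_t2^{-B_i}\le|K|\le\ell_t.\tag{4}$$
By the Cauchy–Schwarz inequality,
$$\langle\eta,\psi\rangle^2\le\frac{A_i^2}{4\ell_t}\sum_{K\text{ as in }(4)}\langle e_K,\psi\rangle^2.$$

Given $t$, the cell $I_i$ is uniform among the cells of length $\ell_t$ in $I$. It contains a given $K\subseteq I$ of length at most $\ell_t$ with probability $\ell_t/|I|$. A given $K$ meets the length condition in (4) for at most $B_i+1$ of the $b_i/2$ values of $t$. The expectation is therefore at most
$$\frac{A_i^2}{4|I|}\cdot\frac{2(B_i+1)}{b_i}\sum_{K\subseteq I}\langle e_K,\psi\rangle^2.$$
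By Bessel's inequality, the last sum is at most $|I|\,\|\psi\|_\infty^2$. ∎

Theorem 3 plays generation $i$ against phase $i$.

**Theorem 3.** *Let $R\ge1$, $P^2\le\alpha\le2^{-10}$ and $d\ge4/P$. Every $\alpha$-accurate $R$-phase $\epsilon$-LDP protocol has $n=\Omega(\epsilon^{-2}\alpha^{-2}\lg^{(R)}\Gamma)$ clients. The constant does not depend on $R$.*

*Proof.* Put $a_i=\lg^{(i)}\Gamma'$, $\delta=e^{2\epsilon}-1$ and $\kappa=4e^{2\epsilon}\delta^2=O(\epsilon^2)$. We will construct an instance and a law $\mathbb Q$ as in Lemma 4 with
$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le32n\kappa A^2/a_R.\tag{5}$$
Accuracy then forces $n>a_R/(256\kappa A^2)$. This proves the theorem, since (1) gives $\lg^{(R)}\Gamma\le a_R+8\le9a_R$.

We condition on the public randomness. When the items are i.i.d. from $p$, a transcript $T_i$ has probability $\prod_u\langle p,\lambda_{u,i}\rangle$. By LDP, the set of possible transcripts does not depend on $p$.

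**Case 1: $a_R\ge16$.** Take $r=R$. Let $b$ be the largest even integer not exceeding $a_R/8$, so that $b\ge\max\{2,a_R/16\}$. Put
$$B_{R-1}=b,\qquad B_{i-1}=16^{B_i}\quad(1\le i<R).$$
We have $8B_{R-1}\le a_R$. If $1\le i<R$ and $8B_i\le a_{i+1}$, then $8B_{i-1}\le2^{8B_i}\le2^{a_{i+1}}=a_i$. Hence $B_0\le a_1=\log_2\Gamma'$, as the construction requires.

We also have $\rho_R=A^2/(2b)$. For $i<R$, the bounds $b_i\ge16^{B_i}/2$ and $B_i+1\le2^{B_i}$ give $\rho_i\le A^22^{-B_i}$. These $B_i$ are distinct integers, each at least $b$. Thus
$$\sum_{i=1}^R\rho_i\le2A^2/b\le32A^2/a_R.\tag{6}$$

Given $T_{i-1}$, the messages of phase $i$ are independent. Write $\lambda=\lambda_{u,i-1}$ and $q(y\mid x)=q_{u,i}(y\mid x,T_{i-1})$. The message of client $u$ has the law
$$\mu_p(y)=\frac{\langle p,\lambda\,q(y\mid\cdot)\rangle}{\langle p,\lambda\rangle}.$$
Define $\mathbb Q$ by drawing the messages of phase $i$ from $\mu_{p^{(i)}}$ in place of $\mu_p$, for every $i$. Under $\mathbb Q$, the transcript $T_i$ depends on the instance and the tags only through $G_i$. In particular, $\mathbb Q$ meets the independence condition of Lemma 4. The chain rule gives
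$$\mathrm{KL}(\mathbb Q\|\mathbb P)=\sum_{i=1}^R\sum_{u=1}^n\mathbb E_{\mathbb Q}\,\mathrm{KL}(\mu_{p^{(i)}}\|\mu_p).\tag{7}$$

Fix $i$ and $u$. Rescale $\lambda$ so that its values lie in $[1,e^\epsilon]$. Since $q=\lambda_{u,i}/\lambda_{u,i-1}$, we can write
$$q(y\mid x)=q_0(y)(1+\phi_y(x)),\qquad q_0(y)=\min_xq(y\mid x),$$
where $0\le\phi_y\le\delta$ and $\sum_yq_0(y)\le1$. Then $\mu_p(y)=q_0(y)(1+m_p(y))$, with $m_p(y)=\langle p,\lambda\phi_y\rangle/\langle p,\lambda\rangle\in[0,\delta]$. For $\eta=p-p^{(i)}$,
$$m_p(y)-m_{p^{(i)}}(y)=\frac{\langle\eta,\lambda\phi_y\rangle-m_{p^{(i)}}(y)\langle\eta,\lambda\rangle}{\langle p,\lambda\rangle}.$$
We bound KL by the $\chi^2$ divergence and use $\mu_p\ge q_0$ and $\langle p,\lambda\rangle\ge1$. This gives
$$\mathrm{KL}(\mu_{p^{(i)}}\|\mu_p)\le2\sum_yq_0(y)\langle\eta,\lambda\phi_y\rangle^2+2\delta^2\langle\eta,\lambda\rangle^2.$$

The quantities $q_0,\lambda,\phi_y$ are functions of $T_{i-1}$. Under $\mathbb Q$, this transcript is conditionally independent of $\eta$ given $G_{i-1}$. So Lemma 5 applies, and each term of (7) is at most $4e^{2\epsilon}\delta^2\rho_i=\kappa\rho_i$. With (6), we obtain (5).

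**Case 2: $a_R<16$.** Take $r=1$ and $B_0=2$. Under $\mathbb Q$, run the whole protocol on items drawn from $p^{(1)}$. The independence condition of Lemma 4 holds, and $\eta=p-p^{(1)}$ has sum zero and $\|\eta\|_1\le A/2$. We need a two-point bound of the kind known from [25, 26], and we include its short proof.

Fix the instance and the tags. Rescale $\lambda_u=\lambda_{u,R}$ into $[1,e^\epsilon]$, and put $Z_u=\langle p,\lambda_u\rangle/\langle p^{(1)},\lambda_u\rangle$. This is the likelihood ratio for changing only the law of client $u$ to $p$, so $\mathbb E_{\mathbb Q}Z_u=1$. Since $-\ln Z\le(1-Z)+(1-Z)^2/Z$, the divergence is
$$\sum_u\mathbb E_{\mathbb Q}[-\ln Z_u]\le\sum_u\mathbb E_{\mathbb Q}\frac{\langle\eta,\lambda_u-1\rangle^2}{\langle p,\lambda_u\rangle\langle p^{(1)},\lambda_u\rangle}\le n(e^\epsilon-1)^2\|\eta\|_1^2\le n\kappa A^2.$$
This implies (5). ∎

### 5.3 The impact of hashing

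Call a one-phase protocol *hashed* if client $u$ applies a fixed $\epsilon$-LDP randomizer to $\pi_u(x_u)$, where $\pi_u$ is a public hash function with uniform, pairwise independent values. Clients may share hash functions, and the server may process the reports in any way. With such hash functions, this covers Apple-CMS, Apple-HCMS, FLH, and every model trained in phase 1 of LDPLCM.

**Theorem 4.** *Let $P^2\le\alpha\le2^{-10}$ and $d\ge4/P$. Every $\alpha$-accurate hashed protocol has $n=\Omega(\epsilon^{-2}\alpha^{-3/2}/P)$ clients.*

*Proof.* Use the instance and the law $\mathbb Q$ of Case 2. The final boxes have height $h=h^*\sqrt{A/2}$, so $\|\eta\|_2^2\le Ah/4\le PA^{3/2}/4$.

Write the randomizer as $q_0(y)(1+\phi_y(\cdot))$ as above. Now $\phi_y$ is a function of the hash value, and $0\le\phi_y\le e^\epsilon-1$. Since $\eta$ has sum zero, pairwise independence gives
$$\mathbb E_{\pi_u}\langle\eta,\phi_y\circ\pi_u\rangle^2=\|\eta\|_2^2\operatorname{Var}\phi_y(\pi_u(1))\le(e^\epsilon-1)^2\|\eta\|_2^2.$$
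Given the hash functions, the reports are independent. Client $u$ contributes at most $\sum_yq_0(y)\langle\eta,\phi_y\circ\pi_u\rangle^2$ to the divergence. Hence $\mathrm{KL}(\mathbb Q\|\mathbb P)\le n(e^\epsilon-1)^2PA^{3/2}/4$, and Lemma 4 completes the proof. ∎

### 5.4 The impact of the boundary and the domain

Corollary 1 treats the range $\alpha\le P^2$. It includes $P=1$, the class of all non-increasing frequencies.

**Corollary 1.** *Let $\tau\le\min\{P^3,2^{-15}\}$ and $d\ge4\tau^{-1/3}$. For every $R\ge1$, expected SSE $\tau$ on $\mathcal M(P)$ takes $\Theta(\epsilon^{-2}\tau^{-4/3})$ clients.*

*Proof.* Put $P'=\tau^{1/3}\le P$ and $\alpha'=\tau^{2/3}$. The lower bound is Theorem 3 for $\mathcal M(P')\subseteq\mathcal M(P)$ with accuracy $\alpha'$.

For the upper bound, estimate the first $k=\lceil1/P'\rceil$ items with one row of $\lceil2k\gamma^2/\tau\rceil$ clients. By (2), their expected SSE is at most $\tau/2$. The other items have frequency at most $P'$. Merge the first $k$ items into $\bot$ and apply Theorem 2 in the same phase, with $R=1$, boundary $P'$ and accuracy $\alpha'/2$. For these parameters $\Gamma\le1$. ∎

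Corollary 2 transfers the result to a continuous domain.

**Corollary 2.** *Let $R\ge1$ and $\alpha\le2^{-10}$. Estimating a non-increasing density $f:[0,1]\to[0,2]$ with $\mathbb E\int(\hat f-f)^2\le\alpha$ by an $R$-phase $\epsilon$-LDP protocol takes $\Theta(\epsilon^{-2}\alpha^{-2}\lg^{(R)}(1/\alpha))$ clients.*

*Proof.* Cut $[0,1]$ into $L\ge8/\alpha$ equal bins, where $L$ is a power of two, and put $P=2/L$. The bin probabilities lie in $\mathcal M(P)$. The histogram built from $\hat p$ has integrated squared error at most $L\cdot\mathrm{SSE}+4/L$. Theorem 2 with accuracy $\alpha/4$ gives the upper bound.

For this $P$ we have $L^*=L$, so the instances of Section 5.1 define non-increasing step densities bounded by 2. A client can replace its item by a private uniform point in its bin. Integrating $\hat f$ over the bins then gives expected SSE at most $\alpha/L=\alpha P/2$. The proof of Theorem 3 with accuracy $\alpha/2$ gives the lower bound. In both directions $\Gamma=\Theta(1/\alpha)$, and (1) absorbs the constant. ∎

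### 5.5 Summary of results

Table 1 lists the bounds. Its first row follows from the variance computed in the proof of [1, Theorem 3]. That variance contains a term of order $n/\epsilon^2$ for every low-frequent count, so the SSE of the relative frequencies is $\Omega(d/(n\epsilon^2))$. That estimator does not assume monotonicity, whereas LDPLT does and is biased.

**Table 1.** Clients needed for $\alpha$-accuracy, in units of $\epsilon^{-2}\alpha^{-2}$, for $P\le\alpha\le2^{-10}$ and $d\ge4/P$.

| Method | Clients |
|---|---|
| Sketch estimator of LDPLCM | $\Omega(d\alpha/P)$, at least of order $1/\alpha$ |
| Any model trained from a hashed sketch | $\Omega(\sqrt\alpha/P)$, at least of order $1/\sqrt\alpha$ |
| Best protocol with one phase | $\Theta(\log(1/\alpha))$ |
| Best protocol with two phases | $\Theta(\log\log(1/\alpha))$ |
| Best protocol with $R$ phases | $\Theta(\lg^{(R)}(1/\alpha))$ |
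| Best protocol with any number of phases | $\Theta(1)$ |

The constants do not depend on $R$. Therefore the order in the last row is reached exactly when $R\ge\log^*(1/\alpha)-O(1)$.

## 6. Conclusion

We determined, up to constant factors, how many clients are needed to estimate monotone frequencies under LDP with any given number of phases and a bounded privacy budget. Learning a model and then re-encoding replaces a logarithmic overhead by its logarithm, and no two-phase method does better. Each further phase takes one more logarithm. Our results concern population frequencies of i.i.d. items on a one-dimensional ordered domain. The sharp dependence on large $\epsilon$ and the extension to multidimensional keys are left for future work.

## References

[1] M. Zhang, S. Lin, L. Yin, Local differentially private frequency estimation based on learned sketches, arXiv:2211.01138.

[2] Apple Differential Privacy Team, Learning with privacy at scale, 2017.

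[3] T. Wang, J. Blocki, N. Li, S. Jha, Locally differentially private protocols for frequency estimation, USENIX Security, 2017.

[4] G. Cormode, S. Maddock, C. Maple, Frequency estimation under local differential privacy, PVLDB 14 (2021).

[5] M. Pan, Strict optimality of frequency and distribution estimation under local differential privacy, arXiv:2603.11523.

[6] C.-Y. Hsu, P. Indyk, D. Katabi, A. Vakilian, Learning-based frequency estimation algorithms, ICLR, 2019.

[7] A. Aamand, P. Indyk, A. Vakilian, (Learned) frequency estimation algorithms under Zipfian distribution, arXiv:1908.05198.

[8] G. Cormode, T. Kulkarni, D. Srivastava, Answering range queries under local differential privacy, PVLDB 12 (2019).

[9] L. Du et al., AHEAD: Adaptive hierarchical decomposition for range query under local differential privacy, CCS, 2021.

[10] M. Afzali, H. Ashtiani, S. Sabato, Efficient agnostic learning of univariate densities under local differential privacy, arXiv:2610.21033.

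[11] J. Duchi, M. Jordan, M. Wainwright, Minimax optimal procedures for locally private estimation, arXiv:1604.02390.

[12] C. Butucea, A. Dubois, M. Kroll, A. Saumard, Local differential privacy: Elbow effect in optimal density estimation and adaptation over Besov ellipsoids, arXiv:1903.01927.

[13] Y. Liu, X. Chang, Q. Hu, Sharp critical rates for locally private distribution estimation, arXiv:2611.01289.

[14] M. Joseph, J. Mao, A. Roth, Exponential separations in local differential privacy, arXiv:1907.00813.

[15] A. Aamand, F. Boninsegna, A. Gentle, J. Imola, R. Pagh, Lightweight protocols for distributed private quantile estimation, arXiv:2502.02990.

[16] J. Acharya, C. Canonne, Z. Sun, H. Tyagi, The role of interactivity in structured estimation, arXiv:2203.06870.

[17] A. Agarwal, S. Agarwal, S. Assadi, S. Khanna, Learning with limited rounds of adaptivity: Coin tossing, multi-armed bandits, and ranking from pairwise comparisons, COLT, 2017.

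[18] R. Bassily, A. Smith, Local, private, efficient protocols for succinct histograms, STOC, 2015.

[19] L. Birgé, On the risk of histograms for estimating decreasing densities, Annals of Statistics 15 (1987).

[20] P. Binev, A. Cohen, W. Dahmen, R. DeVore, V. Temlyakov, Universal algorithms for learning theory, part I: Piecewise constant functions, JMLR 6 (2005).

[21] L. Devroye, T. Reddad, Discrete minimax estimation with trees, Electronic Journal of Statistics 13 (2019).

[22] M. Bern, D. Eppstein, J. Gilbert, Provably good mesh generation, JCSS 48 (1994).

[23] P. B. Miltersen, N. Nisan, S. Safra, A. Wigderson, On data structures and asymmetric communication complexity, JCSS 57 (1998).

[24] J. Acharya, C. Canonne, Z. Sun, H. Tyagi, Unified lower bounds for interactive high-dimensional estimation under information constraints, arXiv:2010.06562.

[25] M. Joseph, J. Mao, S. Neel, A. Roth, The role of interactivity in local differential privacy, arXiv:1904.03564.

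[26] J. Duchi, R. Rogers, Lower bounds for locally private estimation via communication complexity, arXiv:1902.00582.
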